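# Exploration Can Be Learned in a Single Run: A Tight Dimension-Free Bound for Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines the cost of learning how to explore in contextual bandits with Gaussian process rewards, the model behind kernel and wide-network bandits. The right way to explore depends on the prior mean and kernel, which are rarely known. We give one algorithm that, for any family of $M$ priors, earns the expected reward of the Bayes-optimal policy for the true prior up to an additive $\widetilde O\big((n^3\log M)^{1/5}T^{4/5}\big)$, where $n$ is the number of arms per round and $T$ is the horizon. It uses unlabeled contexts but no rewards from other tasks. The bound has no multiplicative loss and does not involve the input dimension, the effective dimension, or any eigenvalue condition. The algorithm is a polynomial-time reduction that matches any given policy tuned to the true prior. We also prove that the dependence on $T$ and $\log M$ is optimal up to logarithmic factors, already for three arms. Dimension-free learned exploration is therefore possible, and its exponent is $4/5$.

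## 1 Introduction

In a stochastic contextual bandit, a learner sees $n$ arms in each round, plays one, and observes a noisy reward. It must balance what an arm pays now against what the arm reveals for later.

The standard strategies are Upper Confidence Bounds (UCB) and Thompson Sampling (TS). Their kernel and neural versions (Srinivas et al., 2010; Zhou et al., 2020; Zhang et al., 2021) derive uncertainty from a kernel fixed in advance and scale it by tuned constants. Their regret bounds grow with an effective dimension. For neural tangent kernels these bounds are close to linear in $T$ (Kassraie and Krause, 2022) and can be vacuous (Deb et al., 2024).

Ban et al. (2022) proposed EE-Net with two aims. Exploration should be learned from the residuals of the reward model during the run, and the guarantee should be free of any dimension. They state a dimension-free $\widetilde O(\sqrt T)$ pseudo-regret bound. No such bound can hold for unrestricted reward functions: if arms almost never repeat and have independent means, every learner has linear pseudo-regret. The two aims remain meaningful when the benchmark is another learner:

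> Can a learner that does not know the reward model earn, within one run, as much as the best explorer that does, up to a sublinear term that is independent of dimension?

This is hardest when the effective dimension is comparable to $T$. Even the best explorer may then have linear regret, so losing a constant factor means losing $\Omega(T)$. It may also invest in information from the first round and be repaid only near the end, so candidate strategies cannot be judged by their early rewards.

We answer the question for Gaussian process priors. A short pilot cannot learn the reward function, but the correlations among its residuals identify the prior well enough for the whole horizon. The identified prior is still slightly wrong, so we translate the rewards online until they follow it exactly. Our contributions are as follows.

1. We propose Pilot-and-Translate, which combines arbitrary policies, each designed for one prior, into a single policy.
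2. We prove that it matches the policy designed for the true prior, including the Bayes-optimal one, up to $\widetilde O\big((n^3\log M)^{1/5}T^{4/5}\big)$. This covers means and kernels produced by a neural network.
3. We prove a lower bound of $\widetilde\Omega\big((\log M)^{1/5}T^{4/5}\big)$ for every algorithm.

Section 3 defines the problem, Section 4 describes the method, and Section 5 states the guarantees. The proofs are in Appendices A and B.

## 2 Related Work

**Neural bandits.** NeuralUCB and NeuralTS have regret governed by the effective dimension of the tangent kernel. The journal version of EE-Net (Ban et al., 2026) states a bound in terms of an instance-dependent regression error. Foster and Rakhlin (2020) obtain dimension-free $T^{3/4}$ regret for rewards of bounded Hilbert norm, but a sample from an infinite-rank Gaussian process has infinite norm. Singhvi et al. (2026) compute exact Bayes regret in a high-dimensional linear model with Gaussian arms.

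**Model selection and unknown priors.** Corralling (Agarwal et al., 2017) loses factors polynomial in the number of base algorithms. Methods for unknown kernel hyperparameters (Berkenkamp et al., 2019; Ziomek et al., 2024) and TS with a mixture prior (Hong et al., 2022) have bounds that grow with the dimension or the information gain. Meta-learning estimates the prior from many tasks (Kveton et al., 2021), and Simchowitz et al. (2021) bound the effect of a prior error measured in total variation. To our knowledge, no earlier result competes with the Bayes-optimal policy for an unknown kernel, in one run, with a dimension-free additive loss.

**Ideas used here.** Second-order properties of a linear model can be estimated long before the model itself (Kong and Valiant, 2018), a fact that Foster et al. (2019) use for bandit model selection. Our translation is the Rosenblatt (1952) transform. We bound its cost with the inequality of Talagrand (1996), as is done in causal optimal transport (Backhoff et al., 2017). The lower bound builds on the increasing returns to information found by Radner and Stiglitz (1984).

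## 3 Problem Definition

In each round $t\in[T]$ the learner sees a *menu* $\mathbf X_t=(x_{t,1},\dots,x_{t,n})$. Menus are i.i.d. from a distribution $\mathcal D$, and arms within a menu may be dependent. The learner plays an arm $x_t$ of the menu and receives
$$r_t=h(x_t)+\eta_t,\qquad \eta_t\sim\mathcal N(0,1)\ \text{i.i.d.}$$
The function $h$ is drawn once, independently of the menus, from one of $M$ Gaussian processes $P_j=\mathrm{GP}(\mu_j,k_j)$. The learner knows this family and can draw unlabeled menus from $\mathcal D$. It does not know $j$.

Let $V_j(\pi)$ be the expected total reward of a policy $\pi$ when $h\sim P_j$, and let $V_j^*=\sup_\pi V_j(\pi)$. The supremum includes policies that know $j$, $\mathcal D$ and $T$ and have unlimited computation. The *excess regret* is
$$\mathcal E_j(\pi)=V_j^*-V_j(\pi).$$
It equals the Bayesian pseudo-regret of $\pi$ minus the smallest Bayesian pseudo-regret achievable under $P_j$.

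**Notation.** We assume $n,M,T\ge2$. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\Phi$ for the standard normal distribution function. The letters $c,C$ denote positive absolute constants that may change between lines.

## 4 Proposed Method: Pilot-and-Translate

The method takes arbitrary base policies $A_1,\dots,A_M$, where $A_j$ is what one would run if $P_j$ were known. It also takes a probability vector $w$ on $[M]$ and a rate $p\in(0,1]$. It has three components.

**1) Reward model.** For about $pT$ rounds we play uniformly at random. Each prior then has a posterior mean, which serves as its reward model. The remaining uncertainty may be large at every arm, but little of it lies in any single direction.

**2) Residual model.** We play uniformly for about $pT$ more rounds. Each prior predicts how the residuals of its reward model should be correlated, and the likelihood tests this prediction. We draw an index $\hat J$ from the posterior. The first two stages form the *pilot*.

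**3) Decision-maker.** We start $A_{\hat J}$ from an empty history and play its choices, but report modified rewards to it. Let $F_t$ be the predictive distribution function of $r_t$ under the mixture $\sum_jw_jP_j$, given all real observations. Let $\mathcal N(\mu'_t,s_t^2)$ be the predictive law at $x_t$ under $P_{\hat J}$, given the pilot and the previously *reported* rewards.

> **Algorithm 1: Pilot-and-Translate, denoted $\pi_w$**
>
> 1. Draw $T_1\sim\mathrm{Bin}(T,p)$ and $T_2\sim\mathrm{Bin}(T-T_1,p)$. Play uniformly random arms for $T_1+T_2$ rounds.
> 2. Set $\hat J=j$ with probability proportional to $w_j$ times the likelihood of the pilot under $P_j$.
> 3. In each remaining round $t$:
>    - show the menu to $A_{\hat J}$, play its choice $x_t$, and observe $r_t$;
>    - compute $\xi'_t=\Phi^{-1}(F_t(r_t))$;
>    - report $r'_t=\mu'_t+s_t\xi'_t$ to $A_{\hat J}$.

**Remark 4.1 (What residuals teach).** EE-Net regresses on individual residuals. When the reward model is the true posterior mean, these have conditional mean zero. Their covariance is what says how much one observation reveals about later rewards.

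**Remark 4.2 (Why translate).** Over the full horizon, $P_{\hat J}$ may be easy to distinguish from the true prior. A base policy can behave arbitrarily on data it was not designed for. Translation removes the need for any stability assumption.

## 5 Regret Analysis

Our only condition on the priors is a normalization.

**Assumption 5.1.** For all $j$ and $x$, $|\mu_j(x)|\le1$ and $k_j(x,x)\le1$.

Set $L=\lceil C_0\log(nT)\rceil$ for a large absolute constant $C_0$, and $p=\min\{1,(n^3L^2\log M/T)^{1/5}\}$.

**Theorem 1.** *Under Assumption 5.1, let $A_1,\dots,A_M$ be any policies, and put*
$$\varepsilon_T=C\,(n^3\log M)^{1/5}\,T^{4/5}\log(nT).$$

*(a) For every $w$, we have $\sum_jw_j\big(V_j(A_j)-V_j(\pi_w)\big)\le\varepsilon_T$.*

*(b) There is a random choice of $w$ for which the resulting policy $\pi$ satisfies $V_j(\pi)\ge V_j(A_j)-2\varepsilon_T$ for every $j$. It uses $\mathrm{poly}(M,n,T)$ real-arithmetic operations, draws from $\mathcal D$, calls to the $A_j$, and evaluations of $\mu_j$, $k_j$, $\Phi$ and $\Phi^{-1}$.*

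*In particular, some policy satisfies $\max_j\mathcal E_j(\pi)\le2\varepsilon_T+1$.*

**Theorem 2.** *Let $q\ge1$ be an integer and $T\ge Cq$. There are a distribution $\mathcal D$ with $n=3$ and $M=2^q$ priors satisfying Assumption 5.1 such that every policy $\pi$ has*
$$\frac1M\sum_j\mathcal E_j(\pi)\ \ge\ \frac{c\,q^{1/5}\,T^{4/5}}{\log^5(T/q)}.$$

The upper bound extends to continuous families, such as a mean and a kernel computed by a network with weights $\omega$.

**Corollary 5.1.** *Let $(\mu_\omega,k_\omega)$, $\omega\in[-1,1]^q$, satisfy Assumption 5.1 and be $G$-Lipschitz in $\omega$ for the supremum norms, with $G\ge1$. Then one policy satisfies*
$$\mathcal E_\omega(\pi)\le C\big(n^3q\log(GnT)\big)^{1/5}T^{4/5}\log(nT)\quad\text{for every }\omega.$$

Here $q$ counts the parameters of the prior. The reward function itself may have infinitely many.

**Comparison with existing works.** For tangent kernels on $d$-dimensional inputs, the bound of Kassraie and Krause (2022) is $\widetilde O(T^{1-1/(2d)})$, with the kernel known. For fixed $n$ and polynomially many candidate kernels, our excess term is of lower order once $d\ge3$. Whenever the optimal Bayesian regret grows faster than $\varepsilon_T$, Theorem 1 attains it up to a factor $1+o(1)$.

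**Remark 5.1 (Scope).** The guarantees are in expectation over a Gaussian prior, so they concern networks through their Gaussian process limits. The reduction is efficient, but we do not claim that Bayes-optimal base policies are. With efficient $A_j$, such as tuned UCB or TS, the whole algorithm is efficient. Theorem 2 uses dependent arms within a menu, and we do not show that the dependence on $n$ is optimal.

Theorem 1 rests on the following extrapolation bound. Draw $J\sim w$ and $h\sim P_J$. Let $\bar\psi_t$ and $\psi_{j,t}$ be the predictive densities of $r_t$ given the real history, under the mixture and under $P_j$.

**Lemma 5.1.** *Summing over the rounds after the pilot,*
$$\mathbb E\sum_t\mathrm{KL}\big(\bar\psi_t\,\|\,\psi_{\hat J,t}\big)\le C\,(nL/p)^2\log M.$$

**Remark 5.2 (The exponent).** Gaussian models differ only through single rewards and pairs of rewards, and the pilot sees about a $(p/n)^2$ fraction of the pairs. This explains Lemma 5.1. Translation magnifies the divergence by the norm of the remaining covariance, which is about $n/p$. The loss in $T$ is therefore about $pT+\sqrt{T/p^3}$, which is minimized at $p=T^{-1/5}$.

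## 6 Conclusion

For Gaussian process rewards, a learner can find out how to explore within a single run, at a cost that does not depend on the dimension of the reward function. For any fixed $n\ge3$, the minimax cost relative to the Bayes-optimal policy is $\widetilde\Theta\big((\log M)^{1/5}T^{4/5}\big)$ when $\log M\le cT$. The optimal dependence on $n$ remains open, as does the question of which non-Gaussian priors admit such a bound.

## A Proof of Theorem 1

We use two published facts.

- **Transport** (Talagrand, 1996). If a real random variable $\xi$ has law $\nu$, and $\xi'\sim\mathcal N(0,1)$ is an increasing function of $\xi$, then $\mathbb E(\xi-\xi')^2\le2\,\mathrm{KL}(\nu\|\mathcal N(0,1))$.
- **Matrix Chernoff** (Tropp, 2012, Theorem 1.1). Let $H$ be a sum of independent positive semidefinite $N\times N$ matrices of norm at most $b$. If $\mathbb EH=I$, then $\mathbb P(\lambda_{\min}(H)\le\frac12)\le Ne^{-1/(8b)}$. If $x\ge6\|\mathbb EH\|$, then $\mathbb P(\|H\|\ge x)\le N2^{-x/b}$.

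Put $N=nT$ and $\Lambda=7nL/p$. Draw $J\sim w$ and $h\sim P_J$.

We generate the run as follows. Draw a list of $T$ menus. Assign each independently to stage 1 with probability $p$, and each remaining one to stage 2 with probability $p$. The rest form stage 3. Presenting the menus stage by stage gives the law in Algorithm 1. Give each of the $N$ entries $a$ of the list a reward $Z_a=h(x_a)+\eta_a$, with independent noises.

Let $\mathcal F_1$ contain the list of menus and everything selected and observed in stage 1. Given $\mathcal F_1$ and $J=j$, the reward vector $Z$ of the remaining menus has a law $\mathcal N(m_j,C_j)$. Here $C_j=I+K_j$, where $K_j\succeq0$ has diagonal at most $1$. Let $S$ be the set of entries played in stage 2.

Call $j$ *flat* if $\|K_j\|\le2nL/p$ and $\|m_j\|_\infty\le L$. Let $\mathcal G$ be the event that each $j\in\{J,\hat J\}$ is flat and has $\|(K_j)_{SS}\|\le12L$. Given $\mathcal F_1$, $S$ and $Z_S$, the indices $J$ and $\hat J$ are i.i.d.

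**Proof of Theorem 1.** (a) Given the past and the current arm, $r_t$ has the continuous distribution function $F_t$. So the $\xi'_t$ are i.i.d. standard normal, and each $r'_t$ follows the predictive law of $P_{\hat J}$ given the pilot and the earlier reports.

The pair $(\hat J,\text{pilot})$ has the law of $(J,\text{pilot})$. Hence the reported run has exactly the law of the first $T-T_1-T_2$ rounds of $A_J$ under $P_J$. The expected reward of any round is at most $B=1+\sqrt{2\log n}$ in absolute value, and $\mathbb E(T_1+T_2)\le2pT$. Therefore
$$\sum_jw_j\big(V_j(A_j)-V_j(\pi_w)\big)\le4BpT+\mathbb E\sum_t|r_t-r'_t|.\tag{A.1}$$

Let $\xi_t$ be $r_t$ standardized by the mean and standard deviation of $\psi_{\hat J,t}$. Take the law under $P_{\hat J}$, given the pilot, of the rewards at the arms played in stage 3, treating these arms as fixed. Let $\bar m$ be its mean and $Q$ the lower Cholesky factor of its covariance.

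The real and reported histories contain the same arms. So on every path, $r=\bar m+Q\xi$ and $r'=\bar m+Q\xi'$, with $\|Q\|^2\le\|C_{\hat J}\|$. Lemma A.1 and the bound $\|C_j\|\le N+1$ give $\mathbb E\|C_{\hat J}\|\le2\Lambda$. Cauchy–Schwarz, the transport inequality in each round, and Lemma 5.1 now yield
$$\mathbb E\sum_t|r_t-r'_t|\le\sqrt{2T\Lambda\;\mathbb E\|\xi-\xi'\|^2}\le C\sqrt{T\Lambda^3\log M}.$$
Substituting $p$ into (A.1) proves (a). If $p=1$, stage 3 is empty and only the first term of (A.1) remains.

(b) Let $D_j(w)=V_j(A_j)-V_j(\pi_w)$, so $|D_j|\le2BT$. Run exponential weights on $[M]$ for $K=\lceil T\log M\rceil$ steps, giving the iterate $w^k$ the gain vector $D(w^k)$. Its regret bound (Freund and Schapire, 1999) and part (a) give
$$\max_j\frac1K\sum_kD_j(w^k)\le\frac1K\sum_k\langle w^k,D(w^k)\rangle+CBT\sqrt{\frac{\log M}K}\le\varepsilon_T+CB\sqrt T.$$
Play $\pi_{w^k}$ for a uniformly random $k$. By Chebyshev's inequality, polynomially many simulated runs estimate all the gains within $\sqrt T$ with probability $1-1/T$. Using these estimates adds $O(B\sqrt T)$.

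For the last claim, choose each $A_j$ within $1$ of optimal. ∎

For a pair $(j,j')$, write $\delta=m_{j'}-m_j$ and $\Delta=C_{j'}-C_j$. Obtain $\Delta^\circ$ from $\Delta$ by zeroing the entries that pair two different arms of the same menu. No policy observes both arms of such a pair. Define
$$\rho(j,j')=\|\delta\|^2+\|\Delta^\circ\|_F^2.$$

**Proof of Lemma 5.1.** Let $O$ be the set of entries played in stages 2 and 3. Let $X$ be the log-ratio, at $Z_O$, of the $O$-marginal densities of $\mathcal N(m_J,C_J)$ and $\mathcal N(m_{\hat J},C_{\hat J})$.

The stage 2 part of $X$ has mean zero, because exchanging $J$ and $\hat J$ changes its sign. The stage 3 part is $\sum_t\log(\psi_{J,t}/\psi_{\hat J,t})(r_t)$. Since $\mathbb E\log(\psi_{J,t}/\bar\psi_t)(r_t)\ge0$, it suffices to bound $\mathbb EX$.

*Removing the policy.* Fix $(J,\hat J)=(j,j')$. Put $\Sigma=(C_j)_{OO}$ and $y=\Sigma^{-1}(Z-m_j)_O$, so that
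$$(Z-m_{j'})_O=(\Sigma+\Delta_{OO})y-(\Delta_{OO}y+\delta_O).$$
Expand the two densities. Using $\Sigma+\Delta_{OO}\succeq I$ and $\log\det(I+\Sigma^{-1}\Delta_{OO})\le\operatorname{tr}(\Sigma^{-1}\Delta_{OO})$, we get
$$X\le-y^\top\delta_O-\tfrac12\big(y^\top\Delta_{OO}y-\operatorname{tr}(\Sigma^{-1}\Delta_{OO})\big)+\tfrac12\|\Delta_{OO}y+\delta_O\|^2.\tag{A.2}$$
Let $Y=C_j^{-1}(Z-m_j)$ and define
$$\bar X_{jj'}=-Y^\top\delta-\tfrac12\big(Y^\top\Delta^\circ Y-\operatorname{tr}(C_j^{-1}\Delta^\circ)\big)+\tfrac12\|\Delta^\circ Y+\delta\|^2.$$

Both $\hat J$ and the choices of arms depend on $Z$ only through observed entries. So given $\mathcal F_1$, $J$, $\hat J$ and the history, $Z$ has the ordinary Gaussian conditional law given $Z_O$. Under this law, $Y$ has mean $y$ and covariance $C_j^{-1}-\Sigma^{-1}$, where $y$ and $\Sigma^{-1}$ are padded with zeros.

Moreover $\Delta^\circ_{OO}=\Delta_{OO}$. The first two terms of (A.2) are thus the conditional means of the first two terms of $\bar X_{jj'}$. By Jensen's inequality, the third is at most the conditional mean of the third. Hence $\mathbb EX\le\mathbb E\bar X_{J\hat J}$.

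*Bounding the quadratic.* Fix flat $j,j'$, and condition only on $\mathcal F_1$ and $J=j$. The matrix $\Delta^\circ$ equals $\Delta$, minus its block diagonal, plus its diagonal. So $1+\|\Delta^\circ\|\le1+3\|\Delta\|\le\Lambda$.

Write $Y=C_j^{-1/2}g$ with $g$ standard normal. Then $\mathbb E\bar X_{jj'}\le\rho/2$, and $\bar X_{jj'}-\mathbb E\bar X_{jj'}=b^\top g+g^\top Eg-\operatorname{tr}E$, where
$$b=C_j^{-1/2}(\Delta^\circ-I)\delta,\qquad E=\tfrac12C_j^{-1/2}(\Delta^\circ-I)\Delta^\circ C_j^{-1/2}.$$
We have $\|E\|\le\Lambda^2/2$ and $\|b\|^2+2\|E\|_F^2\le\Lambda^2\rho$.

Diagonalizing $E$ shows that the centered variable has log moment generating function at most $\lambda^2(\|b\|^2+2\|E\|_F^2)$ when $0\le\lambda\|E\|\le1/4$. With $\lambda=1/(2\Lambda^2)$, this gives $\mathbb Ee^{\lambda(\bar X_{jj'}-\rho)}\le1$. Therefore
$$\mathbb E\max_{j'\text{ flat}}\big(\bar X_{jj'}-\rho(j,j')\big)\le2\Lambda^2\log M.$$
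The maximum is nonnegative, since $j'=j$ is allowed. With Lemma A.2, we obtain $\mathbb E[\mathbf 1_{\mathcal G}\bar X_{J\hat J}]\le C\Lambda^2\log M$.

Finally, $|\bar X_{J\hat J}|\le N^C(1+\|Y\|^2+\|m_J\|^2+\|m_{\hat J}\|^2)$. The vectors $m_J$ and $m_{\hat J}$ have the same law, and $m_J$ is a conditional mean of rewards. So $\bar X_{J\hat J}$ has second moment at most $N^C$. By Lemma A.1 and Cauchy–Schwarz, $\mathcal G^c$ contributes $O(1)$ when $C_0$ is large. ∎

**Lemma A.1.** $\mathbb P(\mathcal G^c)\le CNe^{-L/8}$.

*Proof.* By symmetry it suffices to treat $J$. Condition on $J$ and the list of menus. Write the prior covariance as a Gram matrix of vectors $v_a\in\mathbb R^N$ of norm at most $1$. Let $G=\sum_av_av_a^\top$, and let $H$ be the same sum over the entries played in stage 1. Different menus contribute independently, and $\mathbb EH=(p/n)G$.

Add $L$ copies of $I$ as further summands, and conjugate by $(\mathbb EH+LI)^{-1/2}$. Matrix Chernoff with $b=1/L$ gives $H+LI\succeq\frac12\mathbb EH$, except with probability $Ne^{-L/8}$. Then $I+H\succeq\frac p{2nL}G$, so
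$$\|K_J\|\le\|(I+H)^{-1/2}G(I+H)^{-1/2}\|\le2nL/p.$$
Given the design, each coordinate of $m_J$ is Gaussian with mean in $[-1,1]$ and variance at most $1$. This bounds $\|m_J\|_\infty$.

Now write a flat $K_J$ as a Gram matrix and form the corresponding sum over $S$. Its norm is $\|(K_J)_{SS}\|$, and its mean has norm at most $2L$. The upper Chernoff bound with $x=12L$ finishes the proof. ∎

**Lemma A.2.** $\mathbb E[\mathbf 1_{\mathcal G}\,\rho(J,\hat J)]\le C\Lambda^2\log M$.

*Proof.* Condition on $\mathcal F_1$, and let $w'$ be the posterior weights. Fix flat $j,j'$. Let $f_j,f_{j'}$ be their densities for $Z_S$. Let $\mathcal H$ be the event that both $(K_j)_{SS}$ and $(K_{j'})_{SS}$ have norm at most $12L$. Since $\sum_iw'_if_i\ge(w'_jf_jw'_{j'}f_{j'})^{1/2}$,
$$\mathbb P(J=j,\hat J=j',\mathcal G)\le\sqrt{w'_jw'_{j'}}\;\mathbb E_S\Big[\mathbf 1_{\mathcal H}\int\sqrt{f_jf_{j'}}\Big].\tag{A.3}$$
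Let $\bar C$ be the average of the two covariances on $S$. The Gaussian integral is
$$-\log\int\sqrt{f_jf_{j'}}=\tfrac18\delta_S^\top\bar C^{-1}\delta_S-\tfrac14\log\det\Big(I-\tfrac14\big(\bar C^{-1/2}\Delta_{SS}\bar C^{-1/2}\big)^2\Big).$$
On $\mathcal H$ this is at least $\kappa U$, where $\kappa=(52L)^{-2}$ and $U=\|\delta_S\|^2+\|\Delta_{SS}\|_F^2$. We claim that
$$\mathbb E_S[\mathbf 1_{\mathcal H}e^{-\kappa U}]\le e^{-c\rho/\Lambda^2}.\tag{A.4}$$
We use independence across menus and the inequality $\mathbb Ee^{-W}\le e^{-\mathbb EW/2}$ for $0\le W\le1$.

Suppose first that $\sum_a(\delta_a^2+\Delta_{aa}^2)\ge\rho/2$. Each summand is at most $5L^2$, so the expectation is at most $\exp(-\kappa p\rho/(4n))$.

Otherwise, averaging over random partitions gives a split of the menus into groups $\mathcal A,\mathcal B$ with $\sum_{a\in\mathcal A,b\in\mathcal B}\Delta_{ab}^2\ge\rho/8$. Every positive semidefinite $K$ satisfies $\|K_{Ab}\|^2\le\|K_{AA}\|K_{bb}$ for any index set $A$. Hence, for all $a$ and $b$,
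$$\sum_{a'\in S\cap\mathcal A}\Delta_{a'b}^2\le48L\ \text{ on }\mathcal H,\qquad \frac pn\sum_{b'\in\mathcal B}\Delta_{ab'}^2\le8L.$$
Replace $\mathcal H$ by the event that the first bound holds for all $b$, which depends only on $S\cap\mathcal A$. Keep only the $\mathcal A\times\mathcal B$ terms of $U$. Average over $S\cap\mathcal B$ using the first bound, and then over $S\cap\mathcal A$ using the second. The result is at most $\exp(-\kappa p^2\rho/(32n^2))$, which proves (A.4).

By (A.3) and (A.4),
$$\mathbb E\exp\big(c\,\mathbf 1_{\mathcal G}\,\rho(J,\hat J)/\Lambda^2\big)\le1+\Big(\sum_j\sqrt{w'_j}\Big)^2\le1+M.$$
Jensen's inequality completes the proof. ∎

**Proof of Corollary 5.1.** Cover the family to accuracy $N^{-3}$ with $\log M\le Cq\log(GN)$ priors. For two priors this close, the laws of the full table of $N$ rewards have divergence at most $\frac12(\|\delta\|^2+\|\Delta\|_F^2)\le N^{-4}$. This follows by taking expectations in (A.2) with all entries observed.

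Total rewards have second moment $O(T^2\log n)$. By Pinsker's inequality and Cauchy–Schwarz, the two values of any policy differ by $O(1)$. Apply Theorem 1 to the cover. ∎

## B Proof of Theorem 2

The instance forces an early commitment to one of two plans. Both plans provide readings of a hidden vector $u$, and the priors disagree about which readings are reliable. The coordinates of $u$ then break ties in many later commitments. Testing the readings, testing $u$ directly, and guessing all cost about $T^{4/5}$.

Notation in this appendix is separate from Appendix A.

### B.1 The instance

Let $R=\lfloor(T/(7q))^{1/5}\rfloor$. We build an instance with two priors, indexed by $J\in\{\pm1\}$, and take $q$ copies at the end. Asymptotic notation refers to $R\to\infty$, uniformly in $T$. Set
$$\ell=\log R,\qquad \alpha=\ell^{-3},\qquad d=R^2,\qquad K_1=\lceil R^2/\ell^5\rceil,\qquad K_0=dK_1.$$
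For a standard normal $g$, let $\Gamma(\xi)=\frac12\mathbb E|\sqrt\xi\,g-1|$. Its derivative $\Gamma'(\xi)=(8\pi\xi)^{-1/2}e^{-1/(2\xi)}$ is at most $1/8$, and is continuous and strictly increasing on $[0,1]$. Define the small constant $\gamma=\frac15\int_{1/2}^1\Gamma'(x/4)\,dx$.

A *course* of size $S$ has several *topics* $\tau$, each with an independent vector $\theta^\tau\sim\mathcal N(0,I_S)$. Put $N=\alpha S$. Below, each $z\sim\mathcal N(0,I_S/(4S))$ is fresh and is part of the arm's description. In each round the course presents:

- with probability $N/T$, a *lesson*: one arm per topic, with $h=\langle z^\tau,\theta^\tau\rangle$ plus an extra term;
- with probability $S/T$ for each topic, an *exam*: two arms with $h=\pm\beta_\tau\sqrt\alpha\,\big(\langle z,\theta^\tau\rangle-\sqrt\alpha/2\big)$.

Here $\beta_{\pm1}=\gamma$ and $\beta_0=1$. The two arms of an exam reveal the same information.

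Let $u,v\sim\mathcal N(0,I_d)$ be independent. There are $d+1$ courses.

- The *main course* has size $R^5$, $N_0=\alpha R^5$, and topics $\pm1$. Each lesson displays a fresh $y\sim\mathcal N(0,(\ell/N_0)I_d)$. The extra term is $\langle y,u\rangle$ for topic $J$ and $\langle y,u+v\rangle$ for topic $-J$.
- *Side course* $i\in[d]$ has size $R^3$, $N_1=\alpha R^3$, and topics $\pm1,0$. With $s=K_1/N_1$, the extra term is $\tau su_i$ for $\tau=\pm1$ and $-\gamma/2$ for $\tau=0$.

These menus are mutually exclusive and have total probability at most $7R^5/T$. Otherwise the menu is idle, with $h=0$. Duplicates pad every menu to three arms. Given $J$, the function $h$ is a Gaussian process, and $\mathcal D$ does not depend on $J$.

All payoffs below have moments polynomial in $R$, so events of probability $R^{-\omega(1)}$ contribute $o(1)$. We call such events negligible. The appearance of an arm with variance above $1$ is negligible. Replacing such menus by idle ones enforces Assumption 5.1 and changes all values by $o(1)$, so we analyze the untruncated instance.

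### B.2 A counting game

For a topic $\tau$, take independent vectors $z$ from $k$ lessons and $e$ exams, and set
$$\Sigma=\Big(I+\sum_{\text{lessons}}zz^\top+\beta_\tau^2\alpha\sum_{\text{exams}}zz^\top\Big)^{-1}.\tag{B.1}$$
For $k\le2N$, let $x_\tau(k,t)=\mathbb E\operatorname{tr}(I-\Sigma)$ with $e=\lfloor St/T\rfloor$. Extend it to larger $k$ with slope $1/5$.

Adding a vector $z$ raises this trace by $\|\Sigma z\|^2/(1+z^\top\Sigma z)\le\min\{1,\|z\|^2\}$. Thus $\mathbb E\operatorname{tr}(I-\Sigma)\le N=o(S)$, and for a fresh $z$ both quadratic forms tend to $1/4$ in probability. It follows that, uniformly,
$$x_\tau(k+1,t)-x_\tau(k,t)=\tfrac15+o(1),\qquad \frac{x_\tau(0,t)}N=\frac{\beta_\tau^2t}{4T}+o(1).\tag{B.2}$$

In the *counting game*, each round is a lesson with probability $N/T$. A lesson displays independent standard normal shocks $g_t^\tau$, and the player chooses a topic $a_t$. Let $k_t^\tau$ count the earlier choices of $\tau$. The payoff with bonus $\lambda$ is
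$$\Pi_\lambda(a)=\sum_{\text{lessons }t}\Bigg[g_t^{a_t}\sqrt{\frac{1+x_{a_t}(k_t^{a_t},t)}{4S}}+\lambda a_t-\frac\gamma2\mathbf 1\{a_t=0\}\Bigg]+\frac NT\sum_{t,\tau}\beta_\tau\Gamma\Big(\frac{x_\tau(k_t^\tau,t)}N\Big).$$
We call the last term the *exam sum*. Lemma B.1 shows that a course reduces to this game, with $\lambda=0$ for the main course and $\lambda=su_i$ for side course $i$.

Put $t_1=T/2$, $t_2=(1-\gamma)T$ and $t_3=(1-\gamma/10)T$. For $\tau=\pm1$, a sequence of choices is *$\tau$-committed* if it obeys this table.

| Period | $[0,t_1)$ | $[t_1,t_2)$ | $[t_2,t_3)$ | $[t_3,T]$ |
|---|---|---|---|---|
| Main course | $\tau$ | $\tau$ | $\tau$ | any |
| Side course | $0$ | $0$ or $\tau$ | $\tau$ | any |

The *repair* $a^{[\tau]}$ replaces each violation by $\tau$, except before $t_1$ in a side course, where it uses $0$. For fixed $\tau$, the repair can be performed online.

Let $\tau(a)$ be the more frequent of $\pm1$, counted in $[0,t_3)$ for the main course and in $[t_1,t_3)$ for a side course. Ties are broken arbitrarily. Let $b(a)$ be the number of violations of $\tau(a)$-commitment.

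For $\nu\ge0$, let $W(\nu)$ be the largest value of $\mathbb E\Pi_{\tau\nu}$ over online $\tau$-committed strategies. By symmetry it does not depend on $\tau$, and it is $N$-Lipschitz in $\nu$. Write $W_0$ and $W_1$ for the main and side versions.

### B.3 Proof of the theorem

Set $V^\circ=W_0(0)+d\,\mathbb EW_1(s|u_1|)$. The errors in Lemmas B.1 and B.2, summed over all courses, are $O(R^{7/2})=o(K_0)$.

**Step 1: a policy that knows $J$ earns $V^\circ-o(K_0)$.** The policy answers exams greedily and computes shocks as in Lemma B.1, without knowing $(u,v)$. In the main course it follows an optimal $J$-committed strategy.

By time $t_1$, the main lessons have supplied $Yu+Z\theta^J$ plus unit noise, where the rows of $Y$ and $Z$ are the displayed vectors. Outside a negligible event, $\|ZZ^\top\|\le1$ and $Y^\top Y\succeq(\ell/4)I$. The posterior covariance of $u$ is then at most $(8/\ell)I$. So its posterior mean $\hat u$ satisfies $\mathbb E|u_i-\hat u_i|=o(1)$.

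In side course $i$, the policy chooses $0$ before $t_1$, as every committed strategy does. It then follows an optimal $\operatorname{sign}(\hat u_i)$-committed continuation for the bonus $s\hat u_i$.

The count at $t_1$ has standard deviation $O(\sqrt{N_1})$, and continuation values are $O(1)$-Lipschitz in the counts by Lemma B.2. Hence $\mathbb E\Pi_{s\hat u_i}\ge\mathbb EW_1(s|\hat u_i|)-O(\sqrt{N_1})$. Replacing $\hat u_i$ by $u_i$ on both sides costs $o(sN_1)=o(K_1)$. Lemma B.1 gives the claim.

**Step 2: an upper bound for every policy.** Let $J$ be uniform and fix $\pi$. Let $\tau_i,b_i$ be the values of $\tau(a),b(a)$ in course $i$, with $i=0$ for the main course.

Apply Lemma B.1 with $(u,v)$ revealed, and then Lemma B.3. Bound the repaired payoff by the larger of the two repaired payoffs, and apply Lemma B.2 to each. This gives
$$\mathbb EV_J(\pi)\le V^\circ+o(K_0)-c\,\mathcal L,\qquad \mathcal L=\mathbb E\Big[b_0+\sum_{i=1}^d\big(b_i+K_1\mathbf 1\{\tau_iu_i\le-1\}\big)\Big].$$
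We show that $\mathcal L>\epsilon K_0$ for an absolute $\epsilon>0$. Suppose not. Then for some side course $i$, each of the events
$$\{b_0\ge K_0\},\qquad\{b_i\ge K_1\},\qquad\{\tau_iu_i\le-1\}\tag{B.3}$$
has probability at most $\epsilon$.

**Step 3: the main commitment is often wrong.** Condition on all menus, $u$, and all topic vectors. Up to the $(2K_0)$-th main lesson, the only observations whose law depends on $J$ come from main lessons.

Let $Y$ now hold the vectors $y$ of these lessons. The centered rewards of the two topics are independent Gaussian vectors with covariances $I$ and $I+YY^\top$, in an order determined by $J$. The divergence between the two orders is at most $\|YY^\top\|_F^2$, and
$$\mathbb E\|YY^\top\|_F^2=O\big((K_0^2d+K_0d^2)(\ell/N_0)^2\big)=O(\ell^{-2}).$$
So the majority choice in these lessons is $-J$ with probability at least $\frac12-o(1)$.

If $b_0<K_0$, that majority is $\tau_0$, outside a negligible event. Thus, with probability at least $\frac12-\epsilon-o(1)$, topic $J$ is chosen in fewer than $K_0$ main lessons before $t_3$.

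**Step 4: the side commitment is then uninformed.** Stop the run at the earliest of:

- time $t_3$;
- the $K_0$-th choice of topic $J$ in the main course;
- the $(2K_1)$-th nonzero choice in course $i$.

If the third happens first, let $\sigma$ be the sign of the sum of those choices. Otherwise let $\sigma=0$.

Suppose $b_i<K_1$. Then $\sigma=\tau_i$ whenever the third event happens first. Also, outside a negligible event, course i has at least $2K_1$ nonzero choices before $t_3$. Step 3 and (B.3) therefore give
$$\mathbb P(\sigma\ne0)\ge\tfrac12-2\epsilon-o(1),\qquad \mathbb P(\sigma u_i\le-1)\le2\epsilon.\tag{B.4}$$

Condition on $J$, the menus, the topic vectors, $u+v$, and all coordinates of $u$ other than $u_i$. Then $u_i\sim\mathcal N(\bar u,\frac12)$, where $\bar u=(u_i+v_i)/2$. Only choices of main topic $J$ and nonzero choices in course $i$ carry further information about $u_i$.

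By the chain rule, the divergence between the stopped histories under $u_i$ and under $\bar u$ is at most
$$\tfrac12(u_i-\bar u)^2\Big(K_0\max_ty_{t,i}^2+2K_1s^2\Big),$$
which has expectation $o(1)$. So $\sigma$ and $u_i$ are conditionally independent, up to $o(1)$ in total variation.

By Chebyshev's inequality, $\mathbb P(|\bar u|>\frac32)\le\frac29$. With $c'=\mathbb P(\mathcal N(\frac32,\frac12)\le-1)$, we obtain
$$\mathbb P(\sigma u_i\le-1)\ge c'\big(\tfrac12-2\epsilon-\tfrac29\big)-o(1).$$
This contradicts (B.4) for small $\epsilon$. By Steps 1 and 2, $\mathbb E\,\mathcal E_J(\pi)\ge cK_0\ge cR^4/\log^5R$.

**Step 5: copies.** Take $q$ copies with independent hidden vectors and mutually exclusive menus. They fit because $7qR^5\le T$. Each copy has its own sign $J$, which gives $2^q$ priors.

An informed policy runs Step 1 in every copy. Any uninformed policy induces a randomized policy for a single copy, by simulating the other copies during idle rounds. The losses therefore add to at least $cqR^4/\log^5R$. ∎

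### B.4 Supporting lemmas

**Lemma B.1 (Reduction).** *Fix $J$, a policy and a course. Let $\hat\theta_t^\tau$ be the posterior mean of $\theta^\tau$ before round $t$, either with or without $(u,v)$ revealed. Set $g_t^\tau=\sqrt{4S}\,\langle z_t^\tau,\hat\theta_t^\tau/\|\hat\theta_t^\tau\|\rangle$, using a fixed unit vector if $\hat\theta_t^\tau=0$. These shocks are independent standard normals given the past.*

*The expected reward from the course is at most $\mathbb E\Pi_\lambda+\mathrm{err}$. If exams are answered greedily for $\hat\theta_t^\tau$, it is at least $\mathbb E\Pi_\lambda-\mathrm{err}$. Here $\mathrm{err}=O(R^{3/2})$ for a side course and $O(R^{7/2})$ for the main course.*

*Proof.* The claim about shocks holds because the $z_t^\tau$ are fresh. We first show that
$$D=\max_{t,\tau}\big|\|\hat\theta_t^\tau\|^2-x_\tau(k_t^\tau,t)\big|\quad\text{satisfies}\quad\mathbb ED^2=O(S).$$

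Let $\Sigma_t$ be the posterior covariance of $\theta^\tau$. Then $\|\hat\theta_t^\tau\|^2-\operatorname{tr}(I-\Sigma_t)$ is the conditional mean of $\|\theta^\tau\|^2-S$. By Doob's inequality, its maximum has $L^2$ norm $O(\sqrt S)$.

With $(u,v)$ revealed, $\Sigma_t$ is given by (B.1) for the chosen lessons and the past exams. Without them, it is larger by a positive semidefinite matrix of norm at most $1$. That matrix has rank at most $2d$ for the main course and $1$ for a side course, so the trace changes by $O(\sqrt S)$.

The chosen lessons are adaptive, so we control all subsets at once, using spectral concentration as in Guionnet and Zeitouni (2000). The gradient of $B\mapsto\operatorname{tr}(I+BB^\top)^{-1}$ has Frobenius norm at most $\sqrt S$. Hence the trace in (B.1) is $1$-Lipschitz in the standard normal coordinates of the vectors $z$.

Condition on the types of all rounds. Outside a negligible event, there are at most $2^{2N}$ subsets of lessons and $2S+1$ prefixes of the exams. By Gaussian concentration, the largest deviation of the trace from its mean over all these choices has $L^2$ norm $O(\sqrt N)$. The exam count deviates from $St/T$ by $O(\sqrt S)$ in the same sense, and each exam changes the trace by at most $1$. This proves the bound on $D$.

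Given the past, greedy answers to exams on topic $\tau$ earn $(N/T)\beta_\tau\Gamma(\|\hat\theta_t^\tau\|^2/N)$ in round $t$, and other answers earn no more. The total differs from the exam sum by $O(D)$.

Apart from its extra term, a lesson has conditional mean reward $g_t^{a_t}\|\hat\theta_t^{a_t}\|/\sqrt{4S}$. Since $x_\tau(k,t)\ge k/6$, replacing these terms by the shock terms of $\Pi_\lambda$ costs at most
$$C\max_{t,\tau}|g_t^\tau|\sum_{k\le2N}\frac{D+1}{\sqrt{S(1+k)}}=O\big(\ell\sqrt\alpha\,(D+1)\big)$$
outside a negligible event.

The extra terms of a side course appear in $\Pi_\lambda$. Those of the main course have expected absolute sum $O(\sqrt{N_0d\ell})=O(R^{7/2})$. ∎

**Lemma B.2 (Fluctuations).** *For committed strategies, optimal continuation values are $O(1)$-Lipschitz in the counts. Consider any $\tau$-committed strategy for which each round's lesson indicator and shocks are independent of its past information. Then $\Pi_{\tau\nu}\le W(\nu)+\mathcal M$, where $\mathbb E\mathcal M^2=O((1+\nu^2)N)$.*

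*Proof.* Let $U_t(k)$ be the optimal continuation value from the count vector $k$. The allowed choices depend only on time, so the same choices can be used from two count vectors at distance one.

By (B.2), the exam sum then changes by $O(1)$. If $n'$ lessons remain, the shock terms change by at most
$$C\max|g_t^\tau|\sum_{k\le n'}\big(S(1+k)\big)^{-1/2}.\tag{B.5}$$
This has expectation $O(1)$, which proves the Lipschitz claim.

Let $B_t$ be the largest allowed value of the payoff of round $t$ plus $U_{t+1}$, after that round's indicator and shocks are seen. Its conditional mean is $U_t(k_t)$. By the Lipschitz claim, its conditional variance is $O((1+\nu^2)N/T)$. The realized payoff plus $U_{t+1}(k_{t+1})$ is at most $B_t$. Sum over $t$ and take $\mathcal M=\sum_t(B_t-U_t(k_t))$. ∎

**Lemma B.3 (Commitment).** *Outside a negligible event, every sequence of choices $a$ satisfies, with $\tau=\tau(a)$,*
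$$\Pi_\lambda(a)\le\Pi_{\tau|\lambda|}\big(a^{[\tau]}\big)-c\,b(a)-\gamma N|\lambda|\,\mathbf 1\{\tau\lambda<0\}.$$

*Proof.* We may assume that the lesson count in each of the four periods is within one percent of its mean. We may also assume that all shocks and all coordinates of $u$ are at most $\ell$ in absolute value. By (B.5) and $s\ell=o(1)$, changing one choice then alters the shock and bonus terms by $o(1)$.

By (B.2), one more choice of a topic $\tau'$ at time $t$ raises the exam sum by
$$\frac{\beta_{\tau'}}{5T}\sum_{t'>t}\Gamma'\Big(\frac{\beta_{\tau'}^2t'}{4T}+\frac{k_{t'}^{\tau'}}{5N}\Big)+o(1).\tag{B.6}$$
All arguments lie in $[0,\frac12]$. Up to $o(1)$, this quantity is:

- between $0$ and $\gamma/40$ for $\tau'=\pm1$;
- at least $\gamma$ for $\tau'=0$ and $t<t_1$;
- at most $\gamma/40$ for $\tau'=0$ and $t\ge t_2$.

We repair $a$ in three steps, of which the first two concern side courses only.

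First, change each nonzero choice before $t_1$ to $0$. Each change gains at least $\gamma-\gamma/2-\gamma/40-o(1)$.

Second, change each $0$ in $[t_2,t_3)$ to $\tau$. Each change gains at least $\gamma/2-\gamma/40-o(1)$.

In either kind of course, $\tau$ is now at least as frequent as $-\tau$ before $t_3$, and every choice in $[t_2,t_3)$ is nonzero. So $\tau$ has been chosen at least $0.44\gamma N$ times by $t_3$. At most $0.101\gamma N$ lessons follow $t_3$.

Third, change all $k$ remaining choices of $-\tau$ before $t_3$ to $\tau$. Fix a time $t'$. Let $k'$ be the number of changed choices before $t'$, let $A$ be the old count of $\tau$, and let $A'$ be the new count of $-\tau$. With $\xi=\gamma^2t'/(4T)$, the exam term at $t'$ changes by
$$\frac\gamma{5T}\sum_{j<k'}\Big[\Gamma'\Big(\xi+\frac{A+j}{5N}\Big)-\Gamma'\Big(\xi+\frac{A'+j}{5N}\Big)+o(1)\Big].$$
Before $t_3$ we have $A'=0$, so each bracket is at least $-o(1)$. After $t_3$ we have $k'=k$ and $A-A'\ge\gamma N/3$, so each bracket is at least a positive constant. The third step therefore gains at least $ck$.

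Altogether, $\Pi_\lambda(a^{[\tau]})\ge\Pi_\lambda(a)+c\,b(a)$. In $a^{[\tau]}$, choices of $\tau$ outnumber choices of $-\tau$ by at least $\gamma N/2$. If $\tau\lambda<0$, replacing $\lambda$ by $\tau|\lambda|$ thus gains at least $\gamma N|\lambda|$. Otherwise the two bonuses are equal. ∎
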